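# Contextual Bandits and the Camouflage Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that serves many users can pool their feedback, but some of them may lie. We study contextual bandits with $A$ actions, $M$ experts, $N$ users and $T$ rounds, where regret is counted only for an unknown set of honest users. Christiano (2016) conjectured that regret $\Omega(\sqrt{ANT})$ is unavoidable without stochastic assumptions. We determine the minimax regret in every parameter regime: up to factors polylogarithmic in $ANT$, it equals
$$\sqrt{T\cdot\min\{T,\;M+N,\;A(N+\ln M)\}}.$$
Up to logarithms, the conjectured bound therefore holds once $M+N$ reaches $AN$, and it fails below that threshold. The lower bound comes from a "camouflage" attack. It needs only a small constant fraction of dishonest users, and it works even when all honest users face the same realizable i.i.d. problem. The matching algorithm below the threshold lets experts spread between users by bounded duplication. It tolerates an adversary that adapts the schedule and the losses to everything the dishonest users see.

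## I. Introduction

Recommendation and ranking systems learn from many users at once. When every report is truthful, pooling is very effective: Exp4 has regret $O(\sqrt{AT\ln M})$, however many users share the $T$ rounds [1]. Pooling also allows a dishonest user to influence the decisions made for everyone else.

Awerbuch and Kleinberg [2] introduced collaborative bandits with Byzantine users, assuming synchronous rounds and consistent tastes. Christiano [3] allowed arbitrary schedules and losses. With full feedback, he proved regret $O(\sqrt{T(N+\ln M)})$ for every honest set. He posed the contextual bandit case as an open question and conjectured that, without stochastic assumptions, its regret is $\Omega(\sqrt{ANT})$. In other words, each user would pay as much as for solving an $A$-armed bandit alone. His thesis [4] later gave a manipulation-resistant contextual bandit algorithm.

If $M\ge A^N$, the conjectured bound holds even without dishonest users [5]. The question is what happens for smaller classes, where pooling would otherwise help. Later work on malicious agents treats stochastic multi-armed bandits [6] and stochastic linear models [7]. Regret additive in users and arms is known for truthful stochastic users who fall into a few types [8], [9]. To our knowledge, none of these results determines the minimax regret in Christiano's problem. Our contributions are as follows.

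*(i) A lower bound for polynomial-size classes:* If $M\ge AN\ln A$ and $T$ is not too small, an $\varepsilon$ fraction of dishonest users forces regret $\Omega(\varepsilon\sqrt{ANT/\ln(2N)})$ (Theorem 1). This proves the conjecture up to a factor $\sqrt{\ln N}$, and it shows that i.i.d. data and realizability do not help. For smaller classes, the same attack turns the dependence on $\ln M$ into a dependence on $M$.

*(ii) A matching algorithm and the minimax rate:* The Audit-and-Repost (AR) algorithm has regret $\widetilde O(\sqrt{(M+N)T})$ against any number of dishonest users, independently of $A$ (Theorem 2). Together with a standard bound for large classes (Proposition 1), this gives the minimax rate (Corollary 1).

## II. Problem Formulation

### A. Users and Experts

The integers $A,M\ge2$ and $N,T\ge1$ are known. In round $t$, an adversary chooses a user $u_t\in[N]$, a context $z_t\in[A]^M$, and a loss vector $\ell_t\in[0,1]^A$. Expert $\pi\in[M]$ recommends action $z_t(\pi)$. The learner sees $u_t$ and $z_t$, selects an action $a_t$, and receives a report in $[0,1]$.

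### B. Threat Model: Dishonest Users

Before the game, the adversary fixes a set $H\subseteq[N]$ of honest users, which the learner does not know.

1. If $u_t\in H$, the report is $\ell_t(a_t)$, and the adversary does not see $a_t$.
2. If $u_t\notin H$, the adversary sees $a_t$ and then chooses the report.

The adversary knows the algorithm but not its coins. Its choices of users, contexts, losses and reports may depend on everything it has seen.

### C. Minimax Regret

The regret against expert $\pi$ is
$$\mathrm{Reg}(\pi)=\mathbb E\sum_{t:\,u_t\in H}\big(\ell_t(a_t)-\ell_t(z_t(\pi))\big).$$
We write $\mathcal R^\star$ for the infimum over learners of the supremum of $\mathrm{Reg}(\pi)$ over adversaries and experts. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

## III. Audit-and-Repost Algorithm

AR treats each expert as an arm. A user tests randomly sampled copies of experts and posts another copy of one that passes. Each user's number of posts is capped, so the population of copies stays bounded. We assume $M+N\le T$, since otherwise Theorem 2 is trivial.

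**Sessions and parameters.** Split each user's rounds into consecutive *sessions* of $\tau=\lceil T/N\rceil$ rounds. At most $2N$ sessions ever start. Set
$$L=\lceil100\log_2T\rceil,\qquad \Lambda=24L,\qquad G=M+2N\Lambda,\qquad \kappa=\sqrt{T/(M+N)}.$$
Let $\rho_k=(35/36)^k\tau$. For $k\ge1$, define
$$D_k=\frac{\rho_{k-1}}{72L},\qquad K_k=\lceil D_k/\kappa\rceil,\qquad P_k=200K_kL^3,$$
$$\lambda_k=\frac{4L}{D_k},\qquad \phi_k=\frac{128L\tau}{D_k^2},\qquad \eta_k=\frac{10\Lambda}{D_k},\qquad \psi_k=\frac{1440P_k\tau}{D_k^2}.$$
Put $\mu_k=\psi_k+K_k\phi_k$. Let $J\ge0$ be the largest integer with $\sum_{k\le J}\mu_k\le1$. The algorithm has layers $1,\dots,J$. We drop the subscript $k$ when the layer is clear.

**Boards.** Each layer has an append-only *board* with $G$ cells. Initially it holds one copy of each expert, and its other cells are empty. Sessions share nothing except the boards.

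**Play lists.** For each layer, a session draws $P$ independent uniform cells when it starts. Let $\nu$ be the following prior on sequences $\sigma\in\{0,\dots,P\}^\tau$: the first entry is uniform, and each later entry is redrawn uniformly with probability $1/\tau$ and otherwise repeats the previous one. In round $s$ of the session, the layer uses the normalized Fixed Share weights [10]
$$w_{s,j}\propto\sum_{\sigma:\,\sigma_s=j}\nu(\sigma)\exp\Big(-\eta\sum_{u<s}\hat y_{u,\sigma_u}\Big).$$

**Audits.** Each layer of a session runs at most $\Lambda$ consecutive *epochs*, the first of which starts with the session. At the start of an epoch, each of $K$ *slots* draws a fresh uniform cell. A slot starts an *audit* in the first round of the epoch in which its cell is filled. The audit keeps a score $X$, initially $0$, and has probing rate
$$q=\max\{2\lambda,\ \phi\min(1,e^{\lambda X})\}.$$
All audits of the layer stop when the epoch ends.

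**Algorithm 1: Round $s$ of a session**

1. Let $p^0_s$ be uniform on the experts. For $k=1,\dots,J$, set $p_s^k=\sum_{j=0}^P w_{s,j}\xi_{s,j}$. Here $\xi_{s,j}$ is the point mass on the expert in the $j$-th listed cell. If $j=0$ or that cell is empty, then $\xi_{s,j}=p_s^{k-1}$.
2. Draw one channel: $\mathrm{play}(k)$ with probability $\psi_k$, each $\mathrm{audit}(k,j)$ for $j\le K_k$ with probability $\phi_k$, and $\mathrm{idle}$ otherwise.
3. On $\mathrm{idle}$, follow an expert drawn from $p_s^J$.
4. On $\mathrm{play}(k)$, draw $j\sim w_s$ and follow an expert drawn from $\xi_{s,j}$. Given the report $v$, set $\hat y_{s,j}=v/(\psi w_{s,j}+\eta)$.
5. On $\mathrm{audit}(k,j)$, if that audit is running, *probe* with probability $q/\phi$. A probe flips a fair coin:
   - On heads, follow an expert drawn from $p_s^{k-1}$ and set $\hat r=2v/q$.
   - On tails, follow the audited expert and set $\hat r=-2v/q$.

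   If there is no probe, follow an expert drawn from $p_s^{k-1}$.
6. Estimates not assigned above are $0$. Every running audit updates $X\leftarrow X+\hat r+4\lambda/q$, and it *fires* if $X\ge D$.
7. In each layer where an audit fires, append the expert of the lowest-numbered firing slot to the board. That epoch is now *completed*.

The estimates in step 4 use implicit exploration [11], and the bonus in step 6 follows Exp3.P [1]. Stacking layers to shrink regret is related to the bootstrapping of Peng and Zhang [12]. Subsampling arms at several scales appears in [13].

## IV. Fundamental Analysis

This section states the lower bound, the two upper bounds, and the resulting rate. Conventions and standard tools are collected in Appendix A.

### A. The Cost of Camouflage

**Theorem 1 (Lower bound).** *For every $\varepsilon\in(0,1]$ and every learner, there are an adversary with at most $\varepsilon N$ dishonest users and an expert $\theta$ such that*
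$$\mathrm{Reg}(\theta)\ge c\,\varepsilon\sqrt{\frac{T}{\ln(2N)}\,\min\Big\{AN,\ \frac{M+N}{\ln A},\ \frac{T}{\ln(AT)}\Big\}}.$$
*Apart from final padding rounds, users arrive in round-robin order, honest rounds are i.i.d. with the same law for all users, and $\theta$ always recommends the action of least expected loss.*

*Proof.* See Appendix B. ∎

Honest users carry weak evidence for $\theta$. Dishonest users report slightly against it, so that a user of unknown type produces exactly fair coins. This kind of indistinguishability is familiar from learning with untrusted batches [14]. In our setting the learner can adaptively concentrate its tests, and the camouflage fails if one user tests $\theta$ often. The proof shows that each user can do this for only a short list of experts, however the actions are chosen.

### B. Regret with Few Experts

**Theorem 2 (Additive regret).** *Against every adversary and for every expert $\pi$, AR satisfies*
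$$\mathrm{Reg}(\pi)\le C\sqrt{(M+N)T}\,\ln^5(2T).$$

*Proof.* See Appendix C. ∎

The proof has two parts. First, few sessions can overlook a good expert, because each chance to overlook it is also a chance to duplicate it. Second, a session that uses up its posts in a layer has already gained enough in that layer to need no more.

### C. Regret with Many Experts

The next bound combines Exp4 with specialists [15], [16]. We claim no novelty for it; compare [4].

**Proposition 1.** *There is a learner with $\mathrm{Reg}(\pi)\le\sqrt{2AT(\ln M+N\ln2)}$. If at most $B$ users are dishonest and $B$ is known, then $N\ln2$ can be replaced by $1+B\ln(N+1)$.*

*Proof.* See Appendix D. ∎

### D. Phase Transition in the Number of Experts

**Corollary 1 (Minimax rate).** *Up to factors polylogarithmic in $ANT$,*
$$\mathcal R^\star=\sqrt{T\min\{T,\ M+N,\ A(N+\ln M)\}}.$$
*If at most $B\in[N]$ users are dishonest and $M\ge AB$, the rate is $\sqrt{T\min\{T,\ A(B+\ln M)\}}$.*

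*Proof.* See Appendix E. ∎

For long horizons, and ignoring logarithms of $ANT$, there are four regimes.

| Number of experts | Minimax regret |
|---|---|
| $M\le N$ | $\sqrt{NT}$ |
| $N\le M\le AN$ | $\sqrt{MT}$ |
| $AN\le M\le A^N$ | $\sqrt{ANT}$ |
| $M\ge A^N$ | $\sqrt{AT\ln M}$ |

In the second regime, the optimal rate is attained by ignoring the fact that different experts recommend the same action.

## V. Conclusion

We determined the minimax regret of manipulation-resistant contextual bandits up to logarithmic factors. Christiano's conjectured bound holds above an explicit polynomial threshold, even for stochastic data, and fails below it. The logarithmic factors remain open. Theorem 2 relies on the privacy of honest users' actions, whereas Theorem 1 and Proposition 1 also hold when those actions are public.

## Appendix A: Preliminaries

We use two standard results.

**Fact 1 (Ville's inequality).** A nonnegative supermartingale starting at $1$ reaches $x$ with probability at most $1/x$. In particular, partial sums of independent fair signs satisfy $\Pr(\max_{j\le n}S_j\ge x)\le e^{-x^2/(2n)}$ for $x>0$.

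**Fact 2 ([1, Theorem 5.1]).** For $A\ge2$ arms and $n$ rounds, there is a distribution over loss sequences on which every bandit algorithm has expected regret at least $\min\{\sqrt{An},n\}/20$ against the best arm in hindsight.

The remaining conventions concern AR.

**Definition 1 (Timing and randomness).** A session is named by its user and its serial number, so there are at most $T^2$ names. After the game, each honest session that has started is padded to $\tau$ rounds with zero losses, in a fixed order. This does not change the regret. Every random choice uses its own independent seed, indexed by session, purpose, and round or epoch. The *past* in a round includes all earlier randomness, the cells already drawn, and the current context and losses. It excludes the current channel and coins.

**Definition 2 (Gains).** In round $s$ of an honest session, let $y_s(b)$ be the loss of expert $b$. In layer $k$, define
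$$r_s(b)=\langle p_s^{k-1},y_s\rangle-y_s(b),\qquad \Gamma_b(I)=\sum_{s\in I}r_s(b).$$
For the fixed comparator $\pi$, put $R^k=\sum_{s\le\tau}\big(\langle p_s^k,y_s\rangle-y_s(\pi)\big)$. Thus $R^{k-1}=\Gamma_\pi([1,\tau])$.

We record some bounds on the parameters. We have $L\ge100$, $L\le2^{L/10}$, and $M,N,\tau,K\le T\le2^{L/100}$. For $k\le J$, the inequality $\phi\le1$ gives $D\ge\sqrt{128L\tau}$, and also $D\le\tau$. With $\delta=2^{-0.8L}$, it follows that
$$D\ge16,\qquad 2\lambda\le\phi\le1,\qquad J\le1+36\ln\tau\le L,\qquad 1+\log_2G\le L,$$
$$\tau(P+1)\le e^L,\qquad KG(\tau+1)e^{-L}\le\delta,\qquad 100T^3L^3\delta\le1.$$

## Appendix B: Proof of Theorem 1

We may assume $N\le T$, since otherwise it suffices to use only $T$ users. In this appendix, let $\tau=\lfloor T/N\rfloor$. Each user receives $\tau$ rounds in round-robin order, and the remaining rounds have zero loss. Note that $N\tau\ge T/2$.

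### A. The Instance

Set
$$\iota=\ln(600AT),\qquad h_0=\min\Big\{\frac A8,\ \frac{M}{600N\ln A},\ \frac{\tau}{4\iota}\Big\},\qquad h=\max\{1,h_0\},$$
$$n_0=\tau/h,\qquad \gamma=\varepsilon/50,\qquad \Delta=\frac{\gamma}{\sqrt{32\,n_0\ln(100N)}}\le\frac\gamma4.$$
If $h_0\le1$, let $m=2$. Otherwise, let $Q=\lceil4h\ln A\rceil\le6h\ln A$ and $m=100NQ$. In the second case, $m\le M$ and $\ln m\le\iota$.

The recommendations of experts $1,\dots,m$ are independent and uniform on $[A]$ in every round. All other experts copy expert $1$. Draw $\theta$ uniformly from $[m]$, and make each user dishonest independently with probability $\gamma$. Losses are independent Bernoulli variables, with mean $1/2-\Delta$ for action $z_t(\theta)$ and mean $1/2$ for every other action.

Call a round a *test* of $\theta$ if $a_t=z_t(\theta)$. Let $f(0)=1+2\Delta$ and $f(1)=1-2\Delta$. Let $Z_{i,\theta}$ be the product of $f(v)$ over the reports $v$ in user $i$'s tests of $\theta$ so far.

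**Definition 3 (Camouflage attack).** As long as $Z=Z_{i,\theta}$ has stayed below $e^{\gamma/2}$, dishonest user $i$ answers a test with $v\in\{0,1\}$ with probability
$$\frac12\cdot\frac{1-(1-\gamma)Zf(v)}{1-(1-\gamma)Z},\tag{1}$$
and answers every other round with a fair coin. Once $Z$ reaches $e^{\gamma/2}$, the user reports truthfully.

The two values in (1) sum to one. They are positive because $Zf(v)\le e^\gamma<1/(1-\gamma)$.

### B. Exact Camouflage

A transcript consists of the contexts, actions and reports in the first $N\tau$ rounds. Let $\mathbb P_\theta$ be its law given $\theta$, averaged over the dishonest set. Let $\mathbb P_0$ be its law when all reports are fair coins. Let $E_\theta$ be the event that no $Z_{i,\theta}$ ever reaches $e^{\gamma/2}$.

**Lemma 1.** $\|\mathbb P_\theta-\mathbb P_0\|_{\rm TV}\le\mathbb P_0(E_\theta^c)$.

*Proof.* Fix the dishonest set. In the likelihood ratio with respect to $\mathbb P_0$, the factors for contexts and actions cancel. An honest user contributes the final value of $Z_{i,\theta}$. On $E_\theta$, the factors (1) telescope, so a dishonest user contributes $(1-(1-\gamma)Z_{i,\theta})/\gamma$. Averaging over the independent types gives
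$$\prod_i\big[(1-\gamma)Z_{i,\theta}+1-(1-\gamma)Z_{i,\theta}\big]=1.$$
Hence the two laws coincide on $E_\theta$. ∎

### C. Each User Tests Few Experts Often

**Lemma 2.** $\frac1m\sum_{\theta\le m}\mathbb P_0(E_\theta^c)\le3/100$.

*Proof.* Under $\mathbb P_0$, the reports in user $i$'s successive tests of $\theta$ are independent fair coins. After $j$ tests, $\ln Z_{i,\theta}\le2\Delta S_j$, where $S_j$ is a sum of $j$ fair signs. By Fact 1, the threshold is reached within the first $n_0$ tests with probability at most
$$\exp\Big(-\frac{\gamma^2}{32\Delta^2n_0}\Big)=\frac1{100N}.\tag{2}$$

Call $\theta$ *heavy* for user $i$ if that user tests it more than $n_0$ times. If $h_0\le1$, then $n_0=\tau$, no expert is heavy, and we are done.

Otherwise, fix a set of $Q$ experts. Let $Y_s$ be the largest number of them that recommend the same action in the user's $s$-th round. The variables $Y_s$ depend only on the contexts and are independent. They satisfy
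$$\mathbb Ee^{Y_s}\le A\big(1+(e-1)/A\big)^Q\le Ae^{2Q/A}.$$
If all $Q$ experts are heavy, then $\sum_sY_s>Qn_0$, whatever actions were chosen. By Markov's inequality and a union bound, the user has at least $Q$ heavy experts with probability at most
$$\exp\big(Q\ln m+\tau\ln A+2Q\tau/A-Qn_0\big).$$
Each of the three positive terms is at most $Qn_0/4$. The probability is therefore at most $e^{-Qn_0/4}\le e^{-\iota}\le1/(100N)$.

The expected fraction of heavy experts is thus at most $Q/m+1/(100N)=2/(100N)$. Add (2) and sum over the users. ∎

### D. From Camouflage to Regret

Let $F$ be the fraction of the $N\tau$ rounds that are not tests of $\theta$. Under $\mathbb P_0$, the transcript is independent of $\theta$. Let $x_a$ be the fraction of the $m$ experts that recommend $a$ in a given round. Then
$$\mathbb E\max_ax_a\le\Big(\mathbb E\sum_ax_a^2\Big)^{1/2}=\Big(\frac1m+\frac{1-1/m}{A}\Big)^{1/2}\le\frac{\sqrt3}2.$$
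Hence $\mathbb E_0F\ge1/8$. By Lemmas 1 and 2, $\mathbb EF\ge1/8-3/100$ in the actual instance.

Discarding the dishonest rounds costs at most $\gamma\le1/50$. Discarding the event that more than $\varepsilon N$ users are dishonest costs at most $\gamma/\varepsilon=1/50$. What remains exceeds $1/20$.

Each honest round that is not a test has expected regret $\Delta$, and each test has regret $0$. So some fixed $\theta$ and some fixed dishonest set of size at most $\varepsilon N$ satisfy
$$\mathrm{Reg}(\theta)\ge\frac{\Delta N\tau}{20}\ge c\,\varepsilon\sqrt{\frac{hNT}{\ln(2N)}}.$$
Finally, $hN\ge c\min\{AN,\ (M+N)/\ln A,\ T/\ln(AT)\}$. ∎

## Appendix C: Proof of Theorem 2

Fix the comparator $\pi$. Unless stated otherwise, we consider one honest session and one layer $k$.

### A. Audits

Call an audit of $b$ started in round $s_0$ *correct* if both of the following hold.

1. Whenever $\Gamma_b([s_0,s])\ge2D$, it has fired by round $s$.
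2. If it fires in round $s$, then $\Gamma_b(I)\ge D/4$ for some interval $I\subseteq[s_0,s]$.

**Lemma 3.** *An audit that runs until it fires or the session ends is correct with conditional probability at least $1-(\tau+1)e^{-L}$, given the past at its start.*

*Proof.* Write $\beta=4\lambda/q$. Given the past, $\mathbb E\hat r=r$, $\mathbb E\hat r^2\le4/q$ and $|\lambda\hat r|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\,e^{\pm\lambda(\hat r-r)-\lambda\beta}\le1.$$
Apply Fact 1, noting that $L/\lambda=D/4$. With the stated probability, every prefix of the audit satisfies $\sum(r-\hat r-\beta)\le D/4$, and every subinterval satisfies $\sum(\hat r-r-\beta)\le D/4$. The first inequality gives property 1.

For property 2, let $u\le s$ be the last round that begins with $X\le0$. After that round, $X\le1/\lambda+2\le D/4$. On $I=(u,s]$ we have $q=\phi$, so $\sum_I\beta\le D/8$. Also $\sum_I(\hat r+\beta)\ge3D/4$. Therefore $\Gamma_b(I)\ge3D/4-2\cdot D/8-D/4=D/4$. ∎

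**Lemma 4.** *Given that the session starts, the probes of one slot add at most $\phi\rho_{k-1}$ to its expected loss, compared with following $p^{k-1}$.*

*Proof.* The expected addition in a round is $-qr/2$. Define
$$\Psi(x)=\int_{-\infty}^x\phi\min(1,e^{\lambda u})\,du.$$
Then $\Psi\ge0$ and $\Psi(0)=\phi/\lambda$. Moreover, $\Psi''\le\lambda\Psi'$ almost everywhere, and $\Psi'(x+d)\le e^{\lambda|d|}\Psi'(x)$.

The increment $d=\hat r+\beta$ satisfies $|\lambda d|\le2$ and $\mathbb Ed^2\le16/q$. Taylor's formula and $0\le q-\Psi'(X)\le2\lambda$ give
$$\mathbb E\Psi(X+d)-\Psi(X)\le\Psi'(X)\big(r+\beta+4\lambda\mathbb Ed^2\big)\le qr+70\lambda.$$
The slot runs at most $\Lambda$ audits, of total length at most $\tau$. Hence
$$-\mathbb E\sum qr\le\Lambda\phi/\lambda+70\lambda\tau=1048L\tau/D\le\phi\rho_{k-1}.\qquad∎$$

### B. Play Lists

Let $y_{s,j}=\langle\xi_{s,j},y_s\rangle$.

**Lemma 5.** *With probability at least $1-2\delta$, every sequence $\sigma$ with at most $2\Lambda$ switches satisfies*
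$$\sum_s\big(\langle p_s^k,y_s\rangle-y_{s,\sigma_s}\big)\le DL.$$

*Proof.* Let $m_s=-\eta^{-1}\ln\sum_jw_{s,j}e^{-\eta\hat y_{s,j}}$. Telescoping gives
$$\sum_sm_s\le\sum_s\hat y_{s,\sigma_s}+\frac{\ln(1/\nu(\sigma))}\eta.\tag{3}$$

When index $j$ is played with report $v$, put $x=\eta v/(\psi w_{s,j})$. Then $\eta\hat y_{s,j}\le x/(1+x)\le\ln(1+x)$. Thus $\mathbb Ee^{\eta\hat y_{s,j}}\le e^{\eta y_{s,j}}$ given the past. Apply Fact 1 to the $\nu$-mixture of the resulting supermartingales. With probability at least $1-e^{-L}$, every $\sigma$ satisfies
$$\sum_s(\hat y_{s,\sigma_s}-y_{s,\sigma_s})\le\frac{\ln(1/\nu(\sigma))+L}\eta.\tag{4}$$

Next, $\mathbb E\hat y_{s,j}\ge y_{s,j}-\eta/(\psi w_{s,j})$ and $\mathbb E\hat y_{s,j}^2\le1/(\psi w_{s,j})$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain
$$\mathbb Ee^{-\eta m_s}\le\exp\big(-\eta\langle p_s^k,y_s\rangle+3\eta^2P/\psi\big).$$
So, with probability at least $1-e^{-L}$,
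$$\sum_s\langle p_s^k,y_s\rangle\le\sum_sm_s+\frac{3\eta P\tau}\psi+\frac L\eta.\tag{5}$$

A sequence with at most $2\Lambda$ switches has $\nu(\sigma)\ge e^{-1}(\tau(P+1))^{-2\Lambda-1}$. Adding (3)–(5) gives the bound $5\Lambda L/\eta+3\eta P\tau/\psi=DL$. ∎

**Definition 4 (Rich intervals).** A cell is *useful* in an interval $W$ if, for some interval $I\subseteq W$, it holds an expert $b$ throughout $I$ and $\Gamma_b(I)\ge D/4$. The interval $W$ is *rich* if at least $G/(8K)$ cells are useful in it.

**Lemma 6.** *With probability at least $1-\delta$, the play list contains a useful cell for every rich interval.*

*Proof.* The adversary may learn about the list through the session's posts, so we take a union bound over them. Fix all seeds except this list. A *posting record* specifies the local rounds and contents of the session's posts in all layers. There are at most $(M\tau+1)^{J\Lambda}\le e^{24L^3}$ records.

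For each record, consider the run in which the session is forced to post according to it. The session affects the adversary and the other sessions only through its posts. Moreover, $p^{k-1}$ does not use the list of layer $k$. Thus the boards, the losses and $p^{k-1}$ in this run do not depend on the list.

For a given rich interval of this run, the list contains no useful cell with probability at most $e^{-P/(8K)}=e^{-25L^3}$. Take a union bound over the records and the at most $\tau^2$ intervals. The actual run equals the forced run for its own record, which proves the lemma. ∎

### C. Duplication

**Definition 5 (Muted run).** Fix an epoch. Let $\omega$ consist of all seeds except the cells drawn by its slots. In the *muted run*, this layer of this session makes no posts from the start of the epoch onward. For each slot $j$ and cell $x$, a *virtual audit* follows cell $x$ in the muted run, using the channel and coins of slot $j$.

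An audit affects the rest of the system only when it fires. Therefore the boards, losses, layer distributions and virtual audits in the muted run are functions of $\omega$. The actual run agrees with the muted run until the epoch's post, and each actual audit agrees with the virtual audit of its drawn cell. By Lemma 3, all $KG$ virtual audits are correct with probability at least $1-\delta$, given the past before the epoch.

**Lemma 7.** *Let $E$ be the number of completed epochs. With probability at least $1-\delta$, at least $2E/3-L$ of them are rich.*

*Proof.* Consider an epoch starting in round $s_0$. In its muted run, let $U$ be the set of cells useful in the longest interval $[s_0,s]$ that is not rich, with $U=\emptyset$ if there is no such interval. Then $U$ is determined by $\omega$, and $|U|<G/(8K)$.

Suppose that all virtual audits are correct and the epoch is completed without being rich. By property 2, the firing slot drew a cell in $U$. Some slot draws such a cell with probability at most $1/8$.

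Let $I_e$ indicate that epoch $e$ is completed and not rich. We have shown that its conditional mean, given the past before that epoch, is at most $1/8+\delta\le1/4$. Hence $\prod_{e\le n}\big(2^{I_e}/(5/4)\big)$ is a supermartingale. By Fact 1, with probability at least $1-2^{-L}$,
$$\sum_{e\le E}I_e\le E\log_2(5/4)+L\le E/3+L.\qquad∎$$

Let $g_s\ge1$ be the number of copies of $\pi$ on the board at the start of round $s$. For a cell $x$, let $s_x$ be the first round of the current epoch in which it is filled.

**Definition 6 (Misses).** Round $s$ is *$n$-critical* if $g_s<2^{n+1}$ and at least $2^n$ cells $x$ holding $\pi$ satisfy $\Gamma_\pi([s_x,s])\ge2D$. An epoch has an *$n$-miss* if it contains an $n$-critical round in which none of its audits fires. Only $0\le n\le\log_2G$ can occur.

**Lemma 8.** *If the layer has no miss and $E<\Lambda$, then $R^{k-1}\le3D(E+L)$.*

*Proof.* At most $E+1$ epochs cover the session. Remove the $E$ firing rounds, and split each epoch into maximal intervals on which $n=\lfloor\log_2g_s\rfloor$ is constant. Since $g_s$ is nondecreasing, this yields at most $E+1+\log_2G\le E+L$ intervals.

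In an epoch starting at $s_0$, consider the running maximum of $\Gamma_\pi([s_0,s])$, including the empty prefix. Suppose it rose by at least $2D$ during one of these intervals. At the round where this first happens, every copy present at the start of the interval has gained at least $2D$ since $s_x$. That would be an $n$-miss.

So each interval adds less than $2D$ to the running maximum, and each removed round adds at most $1$. Summing over epochs proves the claim. ∎

**Lemma 9.** *The expected number of honest sessions with a miss in layer $k$ is at most $2GL/K+24T^2L^2\delta$.*

*Proof.* Fix $n$, a session and an epoch. Condition on a value of $\omega$ for which the epoch starts and all virtual audits are correct. Let $s^*$ be the first $n$-critical round of the muted run. If there is none, there is no $n$-miss.

Let $\alpha_j$ be the probability, over slot $j$'s cell, that its virtual audit has not fired by round $s^*$. The cells are independent, so
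$$\Pr(n\text{-miss}\mid\omega)\le\prod_j\alpha_j.$$

By property 1, at least $2^n$ cells holding $\pi$ make any slot fire by round $s^*$. Consider the event that slot $j$ draws one of them and no other slot's virtual audit fires by then. These events are disjoint for different $j$, and each leads to a post of $\pi$. Therefore
$$\Pr(\text{the epoch posts }\pi\text{ by round }s^*\mid\omega)\ge\sum_j\frac{2^n}G\prod_{j'\ne j}\alpha_{j'}\ge\frac{K2^n}G\Pr(n\text{-miss}\mid\omega).$$

Each such post adds a copy of $\pi$ to a board that holds fewer than $2^{n+1}$ copies. This happens at most $2^{n+1}$ times over all sessions and epochs. Hence the expected number of $n$-misses in epochs with correct virtual audits is at most $2G/K$.

Incorrect virtual audits contribute at most $T^2\Lambda\delta$. Sum over the at most $L$ values of $n$. ∎

### D. Combining the Layers

For a given honest session, the conclusions of Lemmas 5–7 hold in all layers except with probability $4L\delta$. Assume that they hold.

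In each rich completed epoch, Lemma 6 supplies a listed cell that gains $D/4$ on a subinterval. Follow those cells on those subintervals, and follow index $0$ elsewhere. This sequence has at most $2\Lambda$ switches. Lemmas 5 and 7 give
$$R^k\le R^{k-1}-\frac{DE}6+\frac54DL.\tag{6}$$

Suppose the layer has no miss. Then either $E=\Lambda$, in which case $DE=\rho_{k-1}/3$, or Lemma 8 gives $DE\ge R^{k-1}/3-DL$. Since $2DL=\rho_{k-1}/36$, in both cases (6) yields
$$R^k\le R^{k-1}-\frac{\min\{R^{k-1},\rho_{k-1}\}}{18}+\frac{\rho_{k-1}}{36}.$$
The right side is increasing in $R^{k-1}$. For $Y\ge0$, it equals $\rho_k+Y$ when $R^{k-1}=\rho_{k-1}+Y$.

If the layer has a miss, Lemma 5 with the constant sequence $0$ still gives $R^k\le R^{k-1}+DL$. Note that $\rho_{k-1}+DL=\rho_k+3DL$.

Starting from $R^0\le\rho_0$, induction now shows that, for all $k\le J$,
$$R^k\le\rho_k+Y,\qquad Y=\sum_{j\le J}3D_jL\,\mathbf 1\{\text{layer }j\text{ has a miss}\}.\tag{7}$$
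By Lemma 9 and $D_k/K_k\le\kappa$,
$$\sum_{\text{honest sessions}}\mathbb EY\le6L^3G\kappa+1\le CL^4(M+N)\kappa.\tag{8}$$

Apart from probes, the session follows $p^k$ on $\mathrm{play}(k)$, $p^{k-1}$ on $\mathrm{audit}(k,\cdot)$, and $p^J$ on $\mathrm{idle}$. The channel probabilities are fixed, and each channel is drawn independently of the past. By (7) and Lemma 4, the session's expected regret is at most
$$\Pr(\text{it starts})\Big(2\sum_{k\le J}\mu_k\rho_{k-1}+\rho_J\Big)+\mathbb EY+4L\delta T.\tag{9}$$

It remains to bound the bracket. The parameter choices give
$$\mu_k\le CL^3\tau\Big(\frac1{\kappa D_k}+\frac1{D_k^2}\Big).$$
Since $D_k\ge\sqrt\tau$ for $k\le J$, we get
$$\sum_{k\le J}\mu_k\rho_{k-1}\le CL^5(\tau/\kappa+\sqrt\tau).$$
By maximality of $J$, we have $\sum_{k\le J+1}\mu_k>1$. Summing the geometric series gives $D_{J+1}\le CL^3(\tau/\kappa+\sqrt\tau)$. Hence
$$\rho_J=72LD_{J+1}\le CL^4(\tau/\kappa+\sqrt\tau).$$

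At most $2N$ sessions start, and $N\tau\le2T$. Summing (9) over the honest sessions and using (8),
$$\mathrm{Reg}(\pi)\le CL^5\big(T/\kappa+\sqrt{NT}+(M+N)\kappa\big)\le CL^5\sqrt{(M+N)T}.\qquad∎$$

## Appendix D: Proof of Proposition 1

Create a specialist $(b,S)$ for each expert $b$ and each $S\subseteq[N]$, with initial weight $M^{-1}(1-\gamma)^{|S|}\gamma^{N-|S|}$. It is awake when $u_t\in S$, and it then recommends $z_t(b)$.

Let $p_t(a)$ be the fraction of the awake weight that recommends $a$, and draw $a_t\sim p_t$. Given the report $v_t$, set
$$\hat\ell_t(a)=\frac{v_t\mathbf 1\{a=a_t\}}{p_t(a_t)},\qquad W_t=\sum_ap_t(a)e^{-\eta\hat\ell_t(a)}.$$
Multiply the weight of each awake specialist $(b,S)$ by $e^{-\eta\hat\ell_t(z_t(b))}/W_t$. The total weight stays equal to $1$, whatever the reports are.

Let $e^{-V}$ be the initial weight of $(\pi,H)$. Its final weight is at most $1$, so
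$$\sum_{t:\,u_t\in H}\big(-\ln W_t-\eta\hat\ell_t(z_t(\pi))\big)\le V.$$
We also have $-\ln W_t\ge1-W_t\ge\eta v_t-\eta^2/(2p_t(a_t))$. In an honest round, $\hat\ell_t(z_t(\pi))$ is conditionally unbiased and $\mathbb E[1/p_t(a_t)]\le A$. Therefore
$$\mathrm{Reg}(\pi)\le V/\eta+\eta AT/2.$$

With $\gamma=1/2$, we have $V=\ln M+N\ln2$. With $\gamma=1/(N+1)$ and at most $B$ dishonest users, we have $V\le\ln M+1+B\ln(N+1)$. Optimizing $\eta$ proves both claims. ∎

## Appendix E: Proof of Corollary 1

The upper bounds follow from Theorem 2, Proposition 1 and the trivial bound $T$.

For the lower bound, note that $M<A$ implies $M+N\le AN$. Hence
$$\min\{T,M+N,A(N+\ln M)\}\le\min\{T,M+N,AN\}+\mathbf 1\{M\ge A\}\min\{T,A\ln M\}.$$
Theorem 1 with $\varepsilon=1/2$ covers the first term.

For the second term, we use the block construction of [5], with all users honest. Take $d=\min\{T,\lfloor\log_AM\rfloor\}$ blocks of length $\lfloor T/d\rfloor$. Let the experts include all $A^d$ assignments of actions to blocks. Apply Fact 2 independently in each block. The resulting regret is at least $\sqrt{T\min\{T,Ad\}}/40$, which matches the second term up to a factor $O(\sqrt{\ln A})$.

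For the statement with at most $B$ dishonest users, apply Theorem 1 to $\min\{N,2B\}$ users with $\varepsilon=1/2$, and use the same block construction. ∎
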